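# The exponent of robust two-dose vaccination scheduling without storage, up to an additive constant under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Directed Robust Two-Dose Problem, first doses are fixed in advance and second doses are adapted to one of $k$ delivery scenarios. The gap between a patient's doses must lie between $\varepsilon_{\min}$ and $\varepsilon_{\max}$. For fixed parameters and no storage, Segschneider and Koster gave a pseudo-polynomial algorithm whose running time bound has exponent $2k(\varepsilon_{\max}+1)$ in the largest delivery. We determine how far this exponent can be lowered, up to an additive 5. Let $D=\varepsilon_{\min}+k(\varepsilon_{\max}-\varepsilon_{\min})$. For every fixed $k\ge2$, $\varepsilon_{\min}\ge1$ and $\varepsilon_{\max}\ge\varepsilon_{\min}+2$, exponent $D+1$ is attainable up to logarithmic factors. Under the Strong Exponential Time Hypothesis (SETH), no exponent below $D-4$ is. The lower bound carries over to directed robust perfect $b$-matching with bounded directed bandwidth.

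*Keywords:* Vaccination scheduling; Directed matching; Robust optimization; Fine-grained complexity

## 1. Introduction

A vaccination campaign has to invite patients before it knows when its supplies will arrive. Segschneider and Koster [10] model this as the Directed Robust Two-Dose Problem (DRTD). One chooses the number of first doses for each time step, observes one of $k$ delivery scenarios, and then assigns the second doses. The aim is to maximize the value of the schedule in the worst scenario.

The deterministic problem is polynomially solvable [9]. The robust problem is shown in [10] to be weakly NP-hard for $k=2$ and $\varepsilon_{\max}=3$, and strongly NP-hard for unbounded $k$ and $\varepsilon_{\max}=8$. The same paper gives a dynamic program for instances without storage. For fixed $k$ and $\varepsilon_{\max}$, its running time bound grows like $b_{\max}^{2k(\varepsilon_{\max}+1)}$ in the largest delivery $b_{\max}$. These results leave open whether the exponent must multiply the number of scenarios by the gap. The scenarios share only one number per time step, and once these numbers are fixed, each scenario is a transportation problem.

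The underlying matching problem is studied on several graph classes in [11]. Büsing et al. [3] prove strong NP-completeness of a related robust transshipment problem with two scenarios. Lower bounds on pseudo-polynomial exponents under SETH are known for Subset Sum [1], for Vector Subset Sum and scheduling problems [2], and for integer programs of bounded path-width [5]. We know of no such bound for DRTD. Here a reduction cannot choose the constraint matrix, which is determined by the time horizon, the gaps and $k$.

Our main result is that, for fixed $k\ge2$ and $\varepsilon_{\max}\ge\varepsilon_{\min}+2$, SETH excludes every exponent below $D-4$, where
$$D=\varepsilon_{\min}+k(\varepsilon_{\max}-\varepsilon_{\min}).$$
We complement it with an algorithm of exponent $D+1$ for instances without storage. Thus, under SETH, the width of the window is paid for once per scenario, while the minimum gap is paid for only once. For ten scenarios and a gap of three to six steps, the best exponent lies between 29 and 34, whereas the bound of [10] is 140.

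The reduction borrows two ideas. Generating powers of two by a chain of constraints is standard in integer programming, see for example [7]. Using operations that can err in only one direction, followed by one check that makes them all exact, is familiar from lower bounds for Petri nets [4]. The main work is to realize these operations in a vaccination schedule while using all but a constant number of the coordinates of the dynamic program as memory.

Section 2 fixes the notation. Section 3 contains the reduction, and Section 4 derives the lower bounds. The algorithm follows in Section 5.

## 2. Problem description and formulation

We abbreviate $e=\varepsilon_{\min}\ge1$, $E=\varepsilon_{\max}$ and $w=E-e$, so that $D=E+(k-1)w$. There are time steps $1,\dots,n$. An *appointment* is a pair $(i,j)$ of steps with $e\le j-i\le E$. It has a value $c_{i,j}\in\mathbb Z_+$, and $c_{\max}$ is the largest value. Scenario $\sigma\in\{0,\dots,k-1\}$ delivers $b^\sigma_t\in\mathbb Z_+$ doses at step $t$. We put $B^\sigma_t=\sum_{i\le t}b_i^\sigma$. The total $B=B_n^\sigma$ is the same in all scenarios.

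Unless stated otherwise, we use the setting of [10, Section 6]: there is no storage and no bound on the vaccination speed. A solution consists of a pre-schedule $x\in\mathbb Z_+^n$ and nonnegative integer schedules $s^\sigma$ with
$$\sum_j s^\sigma_{t,j}=x_t,\qquad x_t+\sum_i s^\sigma_{i,t}=b^\sigma_t\qquad\text{for all }t,\sigma. \tag{1}$$
Its value is $\min_\sigma c\cdot s^\sigma$. Lower bounds for this case also apply when storage capacities and speed bounds are part of the input.

**Remark 1.** The assumptions $k\ge2$ and $w\ge2$ exclude only polynomial cases. For $k=1$, see [9]. For $w\le1$, regard $(i,j)$ as an edge between a first-dose copy of $i$ and a second-dose copy of $j$. This graph is a forest. By (1), the degrees of $s^\sigma-s^0$ are prescribed, so removing leaves determines this difference or proves infeasibility. What remains is a weighted perfect $b$-matching problem for $s^0$ with lower bounds on the edges, which is polynomial [8].

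In *Vector Subset Sum* we are given $A\in\mathbb Z_+^{m\times r}$ and $g\in\mathbb Z_+^m$, and ask for $z\in\{0,1\}^r$ with $Az=g$.

**Theorem 1** ([1]; [2, Appendix C]). *Assume SETH. For every fixed $m\ge1$ and $\delta>0$, Vector Subset Sum with $m$ rows cannot be solved in time $\|g\|_1^{m-\delta}r^{O(1)}$.*

## 3. Connecting Vector Subset Sum and the Two-Dose Problem

This section proves the following unconditional statement.

**Theorem 2.** *Let $k\ge2$, $e\ge1$, $w\ge2$ and $m=D-4$. Let $(A,g)$ be an instance of Vector Subset Sum with $m$ rows, $r$ columns and entries below $Q=2^L$, where $L\ge1$. In time $(EkrL)^{O(1)}$ one can construct a number $W$ and a DRTD instance without storage, with $k$ scenarios and gaps $e,E$, such that*
$$n\le(EkrL)^{O(1)},\qquad b_{\max}\le Q\,(EkrL)^{O(1)},\qquad c_{\max}\le2Ew,$$
*and a solution of value at least $W$ exists if and only if $(A,g)$ is a yes-instance.*

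We first express $Az=g$ as a program with one register and $m+1$ accounts. We then simulate this program by small deviations from a reference schedule.

### 3.1. Accounts and the program

Define a tree on $\{0,\dots,E-1\}$ with the following edges $(q,q')$, written with $q<q'$:

- $(q,w)$ for $0\le q<w$;
- $(w\lfloor q/w\rfloor,q)$ for $w<q<E$ with $w\nmid q$;
- $(q-1,q)$ for $w<q<E$ with $w\mid q$.

We call $(0,w)$ the *register edge*. Every other edge satisfies $q'-q<w$ and has exactly one end divisible by $w$. Let $q^*=(-E)\bmod w$ if $w\nmid E$, and $q^*=1$ otherwise. We call $(q^*,w)$ the *scratch edge*. It also has exactly one end congruent to $-E$ modulo $w$.

An *account* $f$ has an owner, an edge and a price $p_f$.

- Scenario 0 owns an account of price 1 on each of the $E-3$ edges other than the register edge and the scratch edge.
- Each scenario $\sigma\ge1$ owns an account of price 1 on each edge $(q,w)$ with $0<q<w$, and a further account of price 2 on $(1,w)$.

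There are $E-3+(k-1)w=m+1$ accounts. Let $f^*$ be the account of price 1 that scenario 1 owns on the scratch edge. We identify the other accounts with the rows of $A$.

Introduce variables $a_{i,l}$ for $1\le i\le r$ and $0\le l<L$, with intended values $2^lz_i$. For $f\ne f^*$ let
$$\Phi_f(a)=\sum_{i,l}\operatorname{bit}_l(A_{f,i})\,a_{i,l}-g_f,$$
where $\operatorname{bit}_l$ is the binary digit of weight $2^l$. Define the checksum $\Phi_{f^*}$ by the identity
$$\sum_f p_f\Phi_f(a)+\sum_{i=1}^r\sum_{l=1}^{L-1}(2a_{i,l-1}-a_{i,l})=0\qquad\text{for all }a. \tag{2}$$
Each of these affine forms has integer coefficients of absolute value at most $2m+2$ and a constant term of absolute value at most $2mQ$.

The program has an integer register $\alpha$, initially 0. Each instruction has an integer *amount* $\lambda$. There are four types, where $\tau\in\{1,-1\}$ and $\gamma\in\mathbb Z$:

| Instruction | Effect | Requirement |
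|---|---|---|
| SET | adds $\lambda$ to $\alpha$ | none |
| DOUBLE | adds $\lambda$ to $\alpha$ | $\lambda\ge\alpha$ |
| BOOK$(f,\tau,\gamma)$ | adds $\lambda$ to account $f$ | $\lambda\ge\tau\alpha+\gamma$ |
| CHECK$(\tau,\gamma)$ | none, and $\lambda=0$ | $\lambda\ge\tau\alpha+\gamma$ |

Requirements refer to the value of $\alpha$ before the instruction. For DOUBLE we put $\tau=1$ and $\gamma=0$, so that all requirements have the same form. The program is as follows.

1. For each account $f$, execute BOOK$(f,1,\Phi_f(0))$.
2. For each pair $(i,l)$ in lexicographic order:
   - If $l=0$, execute SET, CHECK$(-1,0)$ and CHECK$(1,-1)$. Otherwise execute DOUBLE. The register now represents $a_{i,l}$.
   - For each $f$ such that $a_{i,l}$ has a coefficient $\kappa\ne0$ in $\Phi_f$, execute $|\kappa|$ copies of BOOK$(f,\operatorname{sign}\kappa,0)$.
3. Execute SET.

There are $N=O(mrL)$ instructions. Only $f^*$ is ever booked with $\tau=-1$.

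### 3.2. The instance

For $0\le h\le w$, write $[t,h]$ for the appointment $(t-E,t-h)$, and call $t$ its *due date*. The appointment is *long* if $h=0$, *short* if $h=w$, and *middle* otherwise. Put $P=2Ew\ge4E$. The main part of the instance consists of the steps $1,\dots,n_0$, where $n_0=6PN$.

**Transfers.** Instruction number $\nu\in\{0,\dots,N-1\}$ receives the five *slots* $T_j=(6\nu+j)P$, $1\le j\le5$. Placing an edge $(q,q')$ at a slot $T$ gives the appointment $[T-q,q'-q]$. Its due date $T-q$ and its second dose $T-q'$ both lie in $(T-E,T]$. We place the following edges and call the resulting appointments *transfers*.

- Every instruction places the scratch edge at $T_1$ and at $T_5$. Scenario 0 owns these two *scratch transfers*.
- SET and DOUBLE place the register edge at $T_4$. Scenario 0 owns this *register transfer*.
- BOOK$(f,\tau,\gamma)$ places the edge of $f$ at $T_3$. The owner of $f$ owns this transfer.

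Register transfers are short, and all other transfers are middle.

An appointment is *foreign to scenario 0* if it is neither long nor owned by 0. It is *foreign to $\sigma\ge1$* if it is middle and not owned by $\sigma$.

**Tests.** Every instruction except SET has a *witness* scenario. For BOOK on an account owned by $\sigma\ge1$, the witness is $\sigma$. In all other cases it is scenario 1.

Put $o=0$ if $\tau=1$ and $o=E$ if $\tau=-1$. One of the dates $T_2+o$ and $T_4+o$ is the *long test date* $t_{\mathrm L}$, and the other is the *short test date* $t_{\mathrm S}$. For DOUBLE and CHECK we take $t_{\mathrm L}<t_{\mathrm S}$.

For BOOK on an edge $(q,q')$, exactly one of $-q,-q'$ is congruent to $o$ modulo $w$, by Section 3.1. We take $t_{\mathrm L}<t_{\mathrm S}$ if this is $-q$ and the owner is not 0, or if it is $-q'$ and the owner is 0. Otherwise we take $t_{\mathrm S}<t_{\mathrm L}$. No transfer is due at a long test date.

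**Deliveries.** Let $M=(2m+1)Q$ and $K=6N^2M$. For each due date $t$ with $E<t\le n_0$, the *reference vector* $\bar s^\sigma$ distributes a total of $3K$ as follows.

- A transfer owned by $\sigma$ receives $K$.
- If $\sigma\ge1$, the short appointment $[t,w]$ receives $K$, except at the test dates of instructions with witness $\sigma$. It receives $0$ at $t_{\mathrm S}$ and $3K+\gamma$ at $t_{\mathrm L}$.
- The long appointment $[t,0]$ receives the remainder.

All other entries are 0. In particular, $\bar s^\sigma$ vanishes on appointments foreign to $\sigma$. For the witness of an instruction we have
$$\bar s^\sigma[t_{\mathrm L},0]=-\gamma,\qquad \bar s^\sigma[t_{\mathrm S},w]=0. \tag{3}$$
Every other non-foreign entry with due date in $(E,n_0]$ is at least $K$.

For $t\le n_0$, set $b^\sigma_t=\sum_j\bar s^\sigma_{t,j}+\sum_i\bar s^\sigma_{i,t}$. The entry $-\gamma$ may be negative, but the deliveries are nonnegative because step $t_{\mathrm L}$ also has $3K>\gamma$ first doses. All these deliveries are $O(K)$, and their sum does not depend on $\sigma$.

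**Penalties.** Let $\Lambda=2E$. Define a price vector $p$ on the appointments of the main part. It is $0$ on long and short appointments, $1$ on scratch transfers, $p_f$ on the transfers of account $f$, and $\Lambda$ on all other middle appointments.

Call $(t-h,t]$ the *interval* of $[t,h]$. An integer is *covered* if it lies in the interval of a transfer owned by 0. Let $\pi[t,h]$ be the number of uncovered integers in $(t-h,t]$. The penalty is
$$\psi=p+\Lambda\pi,$$
and it satisfies $0\le\psi\le\Lambda w=P$. The vector $\pi$ vanishes on long appointments and on transfers owned by 0. Moreover,
$$\psi\ge\Lambda\quad\text{on every appointment foreign to }0. \tag{4}$$
Indeed, middle non-transfers have price $\Lambda$. The intervals of distinct transfers are disjoint and not adjacent, so transfers of other owners have $\pi\ge1$. These intervals have length at most $w$, so a short non-transfer also has $\pi\ge1$.

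**A common threshold.** Let $Z^\sigma=\psi\cdot\bar s^\sigma$ and $Z=\max_\sigma Z^\sigma$. Negative reference entries have penalty 0, so $0\le Z^\sigma=O(PKn_0)$. Put $t_0=n_0+E+1$ and $n=t_0+E$. The only deliveries after step $n_0$ are
$$b^\sigma_{t_0}=Z,\qquad b^\sigma_{t_0+e}=Z-Z^\sigma,\qquad b^\sigma_{t_0+E}=Z^\sigma.$$
The appointment $(t_0,t_0+e)$ has penalty 1, and all other new appointments have penalty 0.

The $E$ empty steps separate this part from the main part. The doses at $t_0$ must be first doses, and their second doses use up the remaining deliveries. Hence this part contributes a penalty of exactly $Z-Z^\sigma$ in scenario $\sigma$.

Finally, set $c_{i,j}=P-\psi_{i,j}$ and $W=PB/2-Z$. Every schedule serves $B/2$ patients. It therefore has value at least $W$ in scenario $\sigma$ exactly when its penalty on the main part is at most $Z^\sigma$. The size bounds of Theorem 2 follow from the definitions.

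### 3.3. Deviations from the reference

We extend vectors on the main part by zeros to all $[t,h]$ with $t\in\mathbb Z$. For such a vector $y$, put
$$\xi_t(y)=\sum_{h=0}^w y[t,h],\qquad \eta_t(y)=\sum_{h=0}^w y[t+h,h].$$
These count first doses at step $t-E$ and second doses at step $t$.

Write $y^\sigma=s^\sigma-\bar s^\sigma$ and $\Delta^\sigma=y^\sigma-y^0$. All reference vectors have the same first doses. By (1), a solution of value at least $W$ thus corresponds to integer vectors $y^0,\dots,y^{k-1}$ on the main part such that, for all $t$ and $\sigma$,

- **(a)** $\xi_{t+E}(y^0)+\eta_t(y^0)=0$;
- **(b)** $\xi_t(\Delta^\sigma)=\eta_t(\Delta^\sigma)=0$;
- **(c)** $y^\sigma\ge-\bar s^\sigma$;
- **(d)** $\psi\cdot y^\sigma\le0$.

The *amount* of a transfer is its entry in its owner's vector $y^\sigma$. The amount $\lambda_\nu$ of instruction $\nu$ is that of its transfer at $T_3$ or $T_4$, and is 0 for CHECK. These amounts determine the values of the register.

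We first solve (b). Let
$$\operatorname{out}^\sigma_t=\sum_{0<h<w}\Delta^\sigma[t,h],\qquad \operatorname{in}^\sigma_t=\sum_{0<h<w}\Delta^\sigma[t+h,h],\qquad H^\sigma_t=\sum_{j\ge1}\bigl(\operatorname{out}^\sigma_{t-jw}-\operatorname{in}^\sigma_{t-jw}\bigr).$$

**Lemma 3.** *Condition (b) is equivalent to*
$$\Delta^\sigma[t,w]=H^\sigma_t,\qquad \Delta^\sigma[t,0]=-H^\sigma_t-\operatorname{out}^\sigma_t\qquad\text{for all }t,\sigma. \tag{5}$$
*It implies $\pi\cdot y^\sigma=\pi\cdot y^0$.*

**Proof.** Omitting $\sigma$, condition (b) reads
$$\Delta[t,0]+\operatorname{out}_t+\Delta[t,w]=0,\qquad \Delta[t,0]+\operatorname{in}_t+\Delta[t+w,w]=0.$$
Given the first equation, the second is equivalent to $\Delta[t+w,w]-\Delta[t,w]=\operatorname{out}_t-\operatorname{in}_t$. All entries vanish for small $t$, so the equivalence follows.

Let $U(t)$ be the number of uncovered integers in $[1,t]$. Then $\pi[t,h]=U(t)-U(t-h)$, and hence $\pi\cdot\Delta=\sum_tU(t)(\xi_t(\Delta)-\eta_t(\Delta))=0$. □

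The next lemma shows that the two tests enforce the requirement of an instruction, up to an error caused by foreign appointments.

**Lemma 4.** *Suppose that (a) and (b) hold and that $y^0$ vanishes on appointments foreign to 0. Let instruction $\nu$ have witness $\sigma$, and suppose that $y^\sigma\ge0$ on appointments foreign to $\sigma$. Let $\alpha$ be the register value before $\nu$. Let $R_\nu$ be the sum of $y^\sigma$ over the middle non-transfers with due date in $[T_2,T_5]$. Then*
$$y^\sigma[t_{\mathrm L},0]+y^\sigma[t_{\mathrm S},w]\le\lambda_\nu-\tau\alpha+R_\nu. \tag{6}$$
*If $y^\sigma$ vanishes on appointments foreign to $\sigma$, then $R_\nu=0$ and equality holds.*

**Proof.** No transfer has its second dose at a multiple of $E$. The only transfers due at multiples of $E$ are the register transfers, and they are due at even multiples. By (a),
$$y^0[jE,0]=-y^0[(j-1)E,0]-y^0[jE,w].$$
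By induction, $y^0[jE,0]$ is $(-1)^{j+1}$ times the total amount of the register transfers due up to $jE$. Since $t_{\mathrm L}\equiv o\pmod{2E}$, we get $y^0[t_{\mathrm L},0]=-\tau\alpha$. By (5), the left side of (6) equals
$$-\tau\alpha+y^0[t_{\mathrm S},w]+\bigl(H^\sigma_{t_{\mathrm S}}-H^\sigma_{t_{\mathrm L}}\bigr)-\operatorname{out}^\sigma_{t_{\mathrm L}}.$$
Here $y^0[t_{\mathrm S},w]$ is $\lambda_\nu$ for DOUBLE and 0 otherwise. Also $\operatorname{out}^\sigma_{t_{\mathrm L}}\ge0$, because no transfer is due at $t_{\mathrm L}$.

The difference $H^\sigma_{t_{\mathrm S}}-H^\sigma_{t_{\mathrm L}}$ is a sum of middle entries of $\Delta^\sigma$ with coefficients $\pm1$. An appointment occurs in it exactly if its due date or its second dose lies in $[T_2+o,T_4+o)$ and is congruent to $o$ modulo $w$. Its due date then lies in $[T_2,T_5-E]$, so it is not a scratch transfer. The non-transfers contribute at most $R_\nu$.

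The only transfer that occurs is the one at $T_3$ in a BOOK instruction. The order of the test dates gives it coefficient $+1$ if $\sigma$ owns it, and $-1$ if 0 owns it. In the first case it contributes $\lambda_\nu$. In the second it contributes $\lambda_\nu$ minus its entry in $y^\sigma$, which is at most $\lambda_\nu$.

This proves (6). All the estimates are equalities if the foreign entries of $y^\sigma$ vanish. □

### 3.4. Correctness of the reduction

**Lemma 5.** *If integer vectors on the main part satisfy (a)–(d), then $Az=g$ has a solution in $\{0,1\}^r$.*

**Proof.** By (c), each $y^\sigma$ is nonnegative on its foreign appointments. Let $S_f$ be the total amount booked to account $f$.

*Step 1: scenario 0 uses no foreign appointment.* Let $F$ be the sum of the foreign entries of $y^0$. Fix a tree edge $(q,q')$, and let $S$ be the total amount of the transfers owned by 0 on this edge. Let $C$ be the component containing $q'$ after the edge is deleted. For $t=jE-\hat q$ with $0\le\hat q<E$, put $\varphi_t=(-1)^j$ if $\hat q\in C$, and $\varphi_t=0$ otherwise. Multiplying (a) by $\varphi_t$ and summing gives
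$$\sum_{(i,j)}(\varphi_i+\varphi_j)\,y^0_{i,j}=0.$$
Long appointments have coefficient 0. Slots are even multiples of $E$, so a transfer has coefficient 1 if it lies on the fixed edge and 0 otherwise. All coefficients have absolute value at most 2. Hence $|S|\le2F$.

Long appointments and register transfers have penalty 0. The transfers owned by 0 on the other $E-2$ edges have penalty 1. By (d) and (4),
$$0\ge\psi\cdot y^0\ge\Lambda F-2(E-2)F=4F.$$
Thus $F=0$, and $S=0$ on every edge. In particular, $S_f=0$ for the accounts of scenario 0, and $\pi\cdot y^0=0$. Lemma 3 now gives $\psi\cdot y^\sigma=p\cdot y^\sigma$ for all $\sigma$.

*Step 2: all doublings and bookings are exact.* By (c), (3) and Lemma 4, every instruction other than SET satisfies
$$\lambda_\nu\ge\tau\alpha+\gamma-R_\nu. \tag{7}$$
Let $a_{i,l}$ be the register values indicated in the program. Summing (7) over the bookings of an account gives
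$$S_f\ge\Phi_f(a)-\sum_{\nu\text{ books }f}R_\nu. \tag{8}$$
For the DOUBLE instruction $\nu$ that produces $a_{i,l}$, inequality (7) reads
$$0\ge2a_{i,l-1}-a_{i,l}-R_\nu. \tag{9}$$
Add the inequalities (8) with weights $p_f\le2$ and the inequalities (9) with weight 1. By (2), we obtain $\sum_fp_fS_f\ge-2\sum_\nu R_\nu$.

Let $F'$ be the sum of all foreign entries of $y^1,\dots,y^{k-1}$. Each of these entries has price at least 1. The sums $R_\nu$ count disjoint sets of them, all of price $\Lambda\ge6$. Therefore
$$0\ \ge\ \sum_{\sigma\ge1}p\cdot y^\sigma\ \ge\ \sum_fp_fS_f+F'+(\Lambda-1)\sum_\nu R_\nu\ \ge\ F'+(\Lambda-3)\sum_\nu R_\nu\ \ge\ 0.$$
It follows that $F'=0$, that every $R_\nu$ is 0, and that (8), (9) and (d) are equalities. In particular, $a_{i,l}=2^la_{i,0}$ and $S_f=\Phi_f(a)$. By (7) for the CHECK instructions, the integers $z_i=a_{i,0}$ lie in $\{0,1\}$.

*Step 3: every account sums to zero.* Fix $\sigma\ge1$ and $0<q<w$. By (5), $H^\sigma_t=0$ for large $t$, so
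$$\sum_{t\equiv-q\ (\mathrm{mod}\ w)}\bigl(\operatorname{out}^\sigma_t-\operatorname{in}^\sigma_t\bigr)=0.$$
Only transfers owned by 0 or by $\sigma$ contribute to this sum. Those owned by 0 cancel edge by edge, by Step 1. What remains is the total amount of the transfers owned by $\sigma$ on $(q,w)$.

For $q\ge2$, this says that $S_f=0$ for the account of $\sigma$ on that edge. For $q=1$, it says that $S_f+S_{f'}=0$ for the accounts $f,f'$ of prices 1 and 2. Equality in (d) then gives $S_f+2S_{f'}=0$, so both totals vanish.

Hence $(Az-g)_f=\Phi_f(a)=S_f=0$ for every row $f$. □

**Lemma 6.** *If $Az=g$ for some $z\in\{0,1\}^r$, then there are integer vectors on the main part that satisfy (a)–(d).*

**Proof.** Put $a_{i,l}=2^lz_i$. Then $\Phi_f(a)=0$ for every row $f$, and also for $f^*$ by (2). Choose the amounts of SET and DOUBLE so that the register takes the values $a_{i,l}$ and finally returns to 0. Give each BOOK the amount $\tau\alpha+\gamma$. All requirements of the program hold, and $|\lambda_\nu|\le M$.

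Give the scratch transfers of instruction $\nu$ the amounts $\mu_\nu$ at $T_1$ and $-\mu_\nu$ at $T_5$, where $\mu_\nu$ is chosen below. The amounts sum to zero on each account, on the register transfers, and on the scratch transfers.

*Condition (a).* Start with $y^0=0$, and consider each transfer owned by 0, with edge $(q,q')$, slot $T$ and amount $\lambda$. Put $\lambda$ on the transfer. Add $(-1)^{j+1}\lambda$ to $[T-q+jE,0]$ for all $j\ge0$, and add $(-1)^j\lambda$ to $[T-q'+jE,0]$ for all $j\ge1$. The two alternating chains cancel the doses used by the transfer, so (a) holds. Slots are multiples of $2E$ and the amounts on each edge sum to zero. Hence the chains cancel at all due dates after the last slot.

*Condition (b).* For $\sigma\ge1$, let $y^\sigma$ carry the chosen amounts on the transfers of $\sigma$, and let it vanish on all other middle appointments. This determines the middle entries of $\Delta^\sigma$. Define its long and short entries by (5). Again, the zero totals make all entries vanish after the last slot. All vectors are therefore supported on due dates in $(P-E,n_0-P]$, and (b) holds by Lemma 3.

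*Condition (c).* Put $\mu_\nu=0$ for SET. Otherwise let $\sigma$ be the witness of $\nu$. Exactly one end $q$ of the scratch edge satisfies $-q\equiv o\pmod w$. So $\mu_\nu$ occurs in $H^\sigma_{t_{\mathrm S}}$ with coefficient $\pm1$. The scratch transfers of earlier instructions cancel in pairs, and those of later instructions do not occur. We can thus choose $\mu_\nu$ so that
$$y^\sigma[t_{\mathrm S},w]=y^0[t_{\mathrm S},w]+H^\sigma_{t_{\mathrm S}}=0,$$
and then $|\mu_\nu|\le NM$. By the equality case of Lemma 4, $y^\sigma[t_{\mathrm L},0]=\lambda_\nu-\tau\alpha\ge\gamma$. Hence (c) holds at the entries (3).

The absolute amounts of all transfers sum to at most $3N^2M$. Each transfer contributes at most its absolute amount to any entry of $y^0$ or $\Delta^\sigma$. So every entry of $y^\sigma$ has absolute value at most $6N^2M=K$. Since the foreign entries are 0, this proves (c) everywhere else.

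*Condition (d).* We have $\pi\cdot y^0=0$, and so $\pi\cdot y^\sigma=0$ by Lemma 3. The zero totals give $p\cdot y^\sigma=0$ for every $\sigma$. □

Lemmas 5 and 6 complete the proof of Theorem 2.

**Remark 2.** In [10], each scenario is assumed to be feasible on its own. This can be tested in polynomial time [9]. If the test fails for our instance, then $(A,g)$ is a no-instance. The lower bounds below therefore also hold under that assumption.

## 4. Complexity of the Directed Robust Problems

**Theorem 7.** *Assume SETH. Fix $k\ge2$, $\varepsilon_{\min}\ge1$, $\varepsilon_{\max}\ge\varepsilon_{\min}+2$ and $\delta>0$. Then DRTD with these parameters cannot be solved in time*
$$b_{\max}^{\,\varepsilon_{\min}+k(\varepsilon_{\max}-\varepsilon_{\min})-4-\delta}\;n^{O(1)},$$
*even without storage and with all values in $\{0,\dots,2\varepsilon_{\max}^2\}$.*

**Proof.** We may assume $\delta<1$. Let $m=D-4\ge1$, and consider an instance $(A,g)$ with $m$ rows and $g\neq0$. Delete the columns that exceed $g$ in some row. We can then apply Theorem 2 with $Q\le2\|g\|_1$. The supposed algorithm decides the instance in time
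$$Q^{m-\delta}(r\log Q)^{O(1)}\le\|g\|_1^{m-\delta/2}r^{O(1)},$$
up to a constant factor. This contradicts Theorem 1. □

In the Directed Robust Perfect $b$-Matching Problem of [10], one chooses a perfect $b^\sigma$-matching of a digraph $(V,\mathcal A)$ for each scenario and maximizes the smallest weight. At each vertex with incoming arcs, the total on the outgoing arcs must be the same in all scenarios. The digraph has directed bandwidth at most $\beta$ if its vertices can be numbered so that every arc $(i,j)$ satisfies $0<j-i\le\beta$.

**Corollary 8.** *Assume SETH, and fix $k\ge2$, $\beta\ge3$ and $\delta>0$. Directed Robust Perfect $b$-Matching with $k$ scenarios and directed bandwidth at most $\beta$ cannot be solved in time $b_{\max}^{k(\beta-1)-3-\delta}|V|^{O(1)}$, even if the numbering is given.*

**Proof.** Take the instances of Theorem 2 with $e=1$ and $E=\beta$, and use the appointments as arcs. Only vertex 1 has no incoming arc, and its capacity is $3K$ in every scenario. The matching constraints are therefore exactly (1), and the proof of Theorem 7 applies. □

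The reduction also has a consequence that does not need SETH. It lowers the gap 8 obtained from [10, Theorem 9] to 3, and it covers the case left open in the conclusion of [10].

**Corollary 9.** *DRTD is strongly NP-hard for $\varepsilon_{\min}=1$ and $\varepsilon_{\max}=3$ when $k$ is part of the input. It is also strongly NP-hard for $k=2$ when $\varepsilon_{\max}$ is part of the input.*

**Proof.** The NP-hard Exact Cover problem [6] is Vector Subset Sum with a $0/1$ matrix and an all-ones target. Choose the free parameter just large enough that $D-4$ is at least the number of rows, and pad with zero rows. Theorem 2 with $Q=2$ gives an equivalent instance whose numbers are polynomially bounded. □

## 5. Pseudo-polynomial algorithm

Like the algorithm of [10], ours keeps track of unfinished appointments and of the value in each scenario. It saves in three ways. Patients who are not yet eligible for a second dose are recorded once for all scenarios. One count per scenario is recovered from the deliveries. Finally, doses are assigned one at a time, which avoids comparing all pairs of states.

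**Theorem 10.** *For $w\ge1$, DRTD without storage can be solved in time*
$$(b_{\max}+1)^{D+1}(c_{\max}+1)^{k-1}n^{k+1}$$
*times a polynomial in the input length.*

**Proof.** Let $X=\sum_{i\le t}x_i$. Let $\rho^\sigma_i$ be the number of patients with first dose at step $i$ who are still waiting after step $t$ in scenario $\sigma$. Then $\rho_i^\sigma=0$ for $i\le t-E$, and $\rho^\sigma_i=x_i$ for $i>t-e$. The number of doses used up to step $t$ is $2X-\sum_i\rho^\sigma_i$. Hence the delivery equations in (1) are equivalent to requiring, for all $t$ and $\sigma$,
$$\rho^\sigma_{t-e}=2X-B^\sigma_t-\sum_{t-E<i<t-e}\rho^\sigma_i-\sum_{t-e<i\le t}x_i. \tag{10}$$

We build an acyclic digraph whose nodes are the states
$$\Bigl(t,\ X,\ (x_i)_{t-e\le i\le t},\ (\rho^\sigma_i)_{0\le\sigma<k,\ t-E<i<t-e},\ (V^\sigma)_{1\le\sigma<k}\Bigr).$$
The entries $x_i$ and $\rho_i^\sigma$ range from 0 to $b_{\max}$, and $X\le nb_{\max}$. The entry $V^\sigma\le nb_{\max}c_{\max}$ is the value collected so far in scenario $\sigma$. The start state has $t=1$ and all other entries 0. There are three kinds of arcs.

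1. *Give a first dose.* Increase $x_t$ and $X$ by one.
2. *Give a second dose.* Decrease one stored $\rho^\sigma_i$ by one. Scenario $\sigma$ gains $c_{i,t}$.
3. *Close step $t$.* Compute $\rho^\sigma_{t-e}$ from (10), and require $0\le\rho^\sigma_{t-e}\le x_{t-e}$ for every $\sigma$. Scenario $\sigma$ gains $c_{t-e,t}(x_{t-e}-\rho^\sigma_{t-e})$.
   - If $t<n$, it also gains $c_{t+1-E,t+1}\,\rho^\sigma_{t+1-E}$ for the patients who must be served at step $t+1$. Move to step $t+1$ with $x_{t+1}=0$.
   - If $t=n$, require $2X=B$, which by (10) means that nobody is waiting. Move to a terminal node labelled with the updated values $(V^1,\dots,V^{k-1})$.

Here $c_{i,j}=0$ for $i\le0$. The gain of a scenario $\sigma\ge1$ is added to $V^\sigma$. The gain of scenario 0 is the length of the arc.

A path from the start state to a terminal node describes schedules that have common first doses, respect the gaps and satisfy (10) at every step. It thus describes a solution. Conversely, every solution yields such a path when its doses are listed step by step. We compute the length $V^0$ of a longest path to each reachable terminal node and maximize $\min_\sigma V^\sigma$ over these nodes. If no terminal node is reachable, the instance is infeasible.

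Each state has at most $k(w-1)+2$ outgoing arcs. The number of states is at most
$$n\cdot n(b_{\max}+1)\cdot(b_{\max}+1)^{e+1+k(w-1)}\cdot\bigl(n(b_{\max}+1)(c_{\max}+1)\bigr)^{k-1}.$$
The exponent of $b_{\max}+1$ in this product is $e+kw+1=D+1$. □

## 6. Conclusion

Consider DRTD without storage, with a fixed number $k\ge2$ of scenarios and a fixed window of at least three steps. Allow factors polynomial in $n$, $c_{\max}$ and the input length. Under SETH, the best exponent of $b_{\max}$ then lies between $D-4$ and $D+1$. The exponent of [10] can thus be more than halved, but the product of the number of scenarios and the width of the window cannot be removed.

We have not determined the exact additive constant. Theorem 10 does not cover storage, and we do not know whether storage and speed bounds increase the best exponent. The reduction also uses specially designed appointment values, although they are bounded in terms of $\varepsilon_{\max}$. Whether the same lower bound holds for the immunity objectives of [10, Section 7] remains open.
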